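# PRETRAINING CANNOT PREVENT CROWDING OUT IN WIDE TABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tabular foundation models (TFMs) have been observed to drop an interaction when the other columns become useful. We prove that on wide tables no choice of weights can prevent this. For sparse targets on discrete tables whose other columns share a latent factor, we determine exactly the best limiting risk of networks that attend along rows and columns. Such networks can use a column if and only if it individually differs from its competitors, given the label and the columns already found. The lower bound covers every fixed depth and state dimension, attention sharp enough to select one cell, and every polynomial context size. One explicit construction attains it. Crowding can therefore be almost total: permuting useful columns raises the best attainable $R^2$ from nearly 0 to nearly 1, although the Bayes predictor nearly solves both tables. Amplifying faint statistics is an expensive escape. For weak interactions of order $k$, we prove a tradeoff between context size and the number of bits pooled across rows that is tight up to logarithms. With polylogarithmically many bits per column, $p$ columns require $p^{k-1}$ rows.

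## 1 INTRODUCTION

TabPFN and TabICL are pretrained to approximate Bayesian prediction from labeled context rows (Müller et al., 2022; Hollmann et al., 2025; Grinsztajn et al., 2026; Qu et al., 2026). One checkpoint then serves tables of many sizes. Anonymous (2027) report that these models can learn a planted parity beside permuted columns and lose it beside informative ones. They call this *crowding out*, and use *dilution* for losses caused by uninformative columns.

Their study leaves open how much of the effect belongs to the architecture. Further training reduces it on narrow tables, and they propose a better prior as a possible remedy. They also give a model that allocates capacity by scoring columns one at a time, but do not derive that rule from attention. We ask what the best possible weights can do.

We find that, as tables widen, attention can do no better than testing columns one at a time. A column that is individually indistinguishable from many others loses its influence on every prediction. Useful competitors can create this situation by sharing the clue that would have identified the interacting columns.

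The paper makes three contributions:

- **The exact limiting risk.** An iterative test defines the *visible* columns. The optimal network risk is the Bayes risk given those columns and the shared factor. This yields crowding that no prior or optimizer can remove (Section 3).
- **A mechanism valid for sharp attention.** Only a few columns can receive substantial attention, even counting all rows and layers. Hidden columns are unlikely to be among them (Section 4).
- **The cost of amplification.** We determine, up to logarithms, how many bits any learner built from adaptive sums over rows needs to find a noisy parity (Section 5).

## 2 Related work

**Tabular foundation models.** Hülskamp et al. (2026) measure how closely TFMs approximate their Bayesian target. Zhao et al. (2026) show that alternating attention can approximate the Bayes predictor for sparse linear priors, and prove a barrier for predictors affine in the labels. Biloš et al. (2026) bound the accuracy of row representations that ignore column identity. Our bound allows deep nonlinear use of labels and positional encodings.

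**Limits of attention.** With bounded logits, each input has vanishing influence in a long sequence (Hahn, 2020; Veličković et al., 2024). Logarithmic scaling of logits, used by recent TFMs, removes that obstruction, and our results permit it on both axes. Sanford et al. (2023) prove a lower bound on detecting triples with one attention layer.

**Staircases.** Finding coordinates one at a time is the merged-staircase property of Abbe et al. (2022), extended to statistical queries by Joshi et al. (2024). Our visible set adapts their notion to dependent competitors. Those works constrain a training algorithm or an oracle. Here the subject is a forward pass on the actual sample. We also use the independence of a parity from proper subsets of its inputs, as in Proposition 1 of Anonymous (2027).

**Memory and communication.** Dagan & Shamir (2018) prove tight memory–sample tradeoffs for polynomially weak correlations. Recent streaming bounds treat noisy sparse parities with an unspecified constant in the sample exponent (arXiv:2612.49123). Our tradeoff is false for general streaming algorithms, so memory bounds cannot imply it. Its proof uses the Pythagorean lemma of Bar-Yossef et al. (2004) and the Fisher information method of Barnes et al. (2020).

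## 3 Understanding which columns a network can use

### 3.1 Problem setting

**Tasks.** Features lie in a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. A *task* is a finitely supported law of $(\theta,u_1,\dots,u_k,y)$. Here $u_i\in\mathcal X$, $y\in[-1,1]$, and $\theta$ is a probability vector on $\mathcal X$ whose entries are at least $\pi>0$.

To generate a table, draw distinct positions $S=(S_1,\dots,S_k)$ uniformly from $[p]$. Each row independently draws $(\theta,u,y)$, puts $u_i$ in column $S_i$, and fills the other columns with independent draws from $\theta$. These *competitors* are informative when $y$ depends on the unobserved factor $\theta$. A predictor $f$ sees $n$ labeled context rows and one unlabeled query row. Its risk is $\mathbb E(y-f)^2$ on the query.

**Networks.** Each *token* reads a tuple of $\gamma$ distinct columns, and each column is read by at most $\gamma$ tokens. A fixed number of further tokens may read nothing. If token $j$ reads the symbol $x\in\mathcal X^\gamma$ in row $t$, cell $(t,j)$ starts in the state

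$$h^0_{tj}=(\tau_j,\;e(x),\;e'(y_t))\in[-1,1]^d .$$

The embeddings $e,e'$ are arbitrary, and the query label is masked. The tags $\tau_j$ and the grouping are chosen independently of the table, possibly at random. Each of $L$ layers updates every cell by

$$h\;\leftarrow\;F\Big(h,\ \sum_l\omega_lh_l\Big)\in[-1,1]^d,\qquad \omega_l=\frac{e^{a(h,h_l)}}{\sum_{l'}e^{a(h,h_{l'})}} .$$

In a *row layer* the sources $h_l$ are the cells of the same row. In a *column layer* they are the context cells of the same token. The maps $F$ and $a$ may depend on the layer, $n$ and $p$. We require only that they be $G$-Lipschitz in the maximum norm, and call $G\ge1$ the *gain*. The prediction is one coordinate of a designated query cell.

This form covers the attention stacks of TabPFN v2, TabPFN-3 and TabICLv2. Heads run in sequence on spare coordinates, inducing points are constant queries, and positional encodings are tags. Logits of order $\log p$ select special tokens up to errors $O(1/p)$, which are harmless by Lemma 1. Normalization with a positive stabilizer is Lipschitz. A fixed checkpoint with logarithmic scaling thus has constant $d,L,\gamma$ and $G=O(\log np)$.

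### 3.2 Visible columns determine the limiting risk

Set $A_0=\emptyset$ and

$$A_{r+1}=\big\{i:\ \mathrm{Law}(u_i\mid\theta,y,u_{A_r})\neq\theta\ \text{with positive probability}\big\}.$$

These sets increase, since $\theta$ is never a point mass. They stabilize at $V=A_k$. We call the columns in $V$ *visible* and the other support columns *hidden*. Write $\mathcal R_A=\mathbb E\,\mathrm{Var}(y\mid\theta,u_A)$.

**Theorem 1** (Limiting risk)**.** *Fix a task and $\gamma$. Let $p\to\infty$ with $n/\log p\to\infty$ and $\log n=o(\sqrt p)$.*

*(i) Every sequence of networks with*
$$dL^2\log(3G)=o(\log p)\tag{1}$$
*has risk at least $\mathcal R_V-o(1)$.*

*(ii) There are networks with $\gamma=1$, $L=3k+2$, $d=O(|\mathcal X|)$ and $G=O(\log^3p)$ whose risk tends to $\mathcal R_V$. They depend on the task only through $k$ and $\mathcal X$.*

*(iii) The Bayes predictor, which knows the task but not $S$, has risk tending to $\mathcal R_{[k]}$.*

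Condition (1) holds for a fixed checkpoint at every polynomial context size. The gap $\mathcal R_V-\mathcal R_{[k]}$ therefore survives perfect pretraining on the very prior used at test time.

### 3.3 Which interactions are crowded?

**A matched comparison.** Let $k\ge2$, $\alpha>0$ and $0<\mu<1$. In each row, let $w,\xi_1,\dots,\xi_p$ be independent fair signs. Independently for each $j$, set $x_j=w$ with probability $\mu$ and $x_j=\xi_j$ otherwise. Define

$$z=\chi_S(\xi)=\prod_{j\in S}\xi_j,\qquad y=z+\alpha w .$$

We suppress the rescaling of $y$ to $[-1,1]$. In this ALIGNED arm, every column has covariance $\alpha\mu$ with the target. The PERM arm replaces each competitor by an independent copy, as in Appendix M.2 of Anonymous (2027). The target, support columns, width and marginals are unchanged. *Capture* is the coefficient $\mathbb E[fz]$ of $z$ in the regression of $f$ on $(1,z,w)$.

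**Corollary 2** (Unavoidable crowding)**.** *In the regime of Theorem 1:*

*(i) In ALIGNED, every sequence of networks satisfying (1) has capture tending to $0$ and risk at least $1-o(1)$. The Bayes risk is at most $2k\mu+o(1)$.*

*(ii) In PERM, the networks of Theorem 1(ii) have capture at least $1-(2+\alpha)k\mu-o(1)$ and risk at most $\alpha^2+2k\mu+o(1)$.*

The target has variance $1+\alpha^2$. For small $\alpha$ and $\mu$, destroying the competitors' information moves the best attainable $R^2$ from nearly 0 to nearly 1. Table 1 lists further cases.

Table 1: **Dilution and crowding follow from one rule.**

| Target and support | Competitors | $V$ | Interaction |
|---|---|---|---|
| Parity of fair signs | Uniform | $\emptyset$ | Diluted |
| Product of uniform entries in $\{\pm1,\pm2\}$ | Uniform | $[k]$ | Learnable |
| Parity with a clue (PERM) | Uniform | $[k]$ | Learnable |
| Parity with a clue (ALIGNED) | Share the clue | $\emptyset$ | Crowded |
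| Parity without a clue ($x_S=\xi_S$) | As in ALIGNED | $[k]$ | Learnable |

The first two rows agree with the width experiment of Anonymous (2027), where parity disappears and a smooth product persists. The last row resembles their main benchmark. In that row suitable weights avoid crowding, which is consistent with their gains from further training. Crowding is forced when useful columns *resemble* the support columns.

## 4 Hidden columns lose their influence

Let $X$ be the table. Form $X^0$ by redrawing every hidden entry from its row's $\theta$, in the context and in the query. Labels stay fixed.

**Theorem 3** (Hiding in a crowd)**.** *Put $q=\pi^\gamma$ and suppose $n+1\le qe^{\sqrt p/8}$. Every network satisfies*

$$\mathbb E\,|f(X)-f(X^0)|\le C\,q^{-2}\,(3G)^{6dL^2}\,\frac{\log p}{\sqrt p},$$

*where $C$ depends only on $k$ and $\gamma$. The same bound holds for an average of any number of such networks.*

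**Few columns can receive attention.** Sharp attention can select a column, and there may be far more rows than columns. However, a cell has only a limited number of possible paths through the network. If a token follows a path in one row, it approximately follows that path in any row where the path occurs with the token's current symbol. Almost every token consequently has many near copies in every row and layer, and must share its attention with them.

**Each hidden column can be examined alone.** After the other hidden columns are redrawn, the remaining one is distributed exactly like a competitor. It therefore has near copies with high probability. An induction over layers shows that restoring all hidden columns together preserves these copies.

**Continuous columns.** The proof uses no finiteness of the labels. Suppose columns are uniform on $[0,1]$ and $e$ is $G$-Lipschitz. Rounding to $\lceil p^{1/(5\gamma)}\rceil$ equal bins changes predictions by $o(1)$ under (1), by Lemma 1, and gives $q^{-2}=O(p^{2/5})$. Thus a parity of median signs is also lost on such columns.

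## 5 Recovering suppressed interactions by amplification

Condition (1) cannot be relaxed to $O(\log p)$. For $y=u_1u_2$ among fair signs, let $\bar x$ be the row mean. Then $yx_j\bar x$ has mean $1/p$ on the support and $0$ elsewhere. With $p^3$ rows, a column average followed by gain $O(p)$ identifies the support. We now ask how much context such an escape requires.

A *pooling learner with $B$ bits* proceeds in rounds. In each round it chooses a finite abelian group and a map $\phi$ from rows to that group, and receives $\sum_t\phi(\text{row}_t)$. Choices may depend on earlier sums, and the same rows are reused. The product of the group orders is at most $2^B$. The learner and each row may hold independent random seeds. Computation and the number of rounds are unrestricted.

Let the number of rows be Poisson with mean $n$. A row is $(\xi,z)$, with $\xi$ uniform on $\{\pm1\}^p$ and $z$ a sign satisfying $\mathbb E[z\mid\xi]=\rho\chi_S(\xi)$. Let $\Pi_S$ be the law of the learner's seed and sums, and let $\Pi_0$ be that law when $\rho=0$.

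**Theorem 4** (Cost of pooling)**.** *Fix $k\ge2$. For $0<\rho\le1/4$, every pooling learner with $B$ bits satisfies*

$$\mathbb E_S\,\mathrm{TV}(\Pi_S,\Pi_0)^2\le C_k\,\rho^2B\,\frac{n+p^{k-1}\log p}{p^k}.$$

*Conversely, if $n\ge C_k\rho^{-2}\log p$, one round recovers the set $S$ with probability at least $2/3$ using*

$$\min\Big\{\frac p{\rho^2},\ 1+\frac{p^k}{n\rho^2}\Big\}\cdot\mathrm{polylog}(np)\quad\text{bits.}$$

Up to logarithms, nothing improves on storing rows or sketching their moments. A streaming algorithm can do much better. It can store a batch restricted to a random $\rho^2$ fraction of the columns, search it, discard it and repeat. When $\rho^2p\ge2k$, this takes $\tilde O(p)$ bits of memory and only $\tilde O(\rho^{-2k-2})$ rows.

**Corollary 5** (Networks with large gain)**.** *Fix $d,L,\gamma$. Allow all maps to have Lipschitz constants $\exp(\mathrm{polylog}\,p)$. Suppose that column logits are dot products of queries and keys with fixed dimension and polylogarithmic norm. Use the ALIGNED arm with $\mathbb E[z\mid\xi]=\rho\chi_S(\xi)$ and a Poisson context of mean $n\le p^{k-1}$. If $\rho=(\log p)^{-c}$ for a sufficiently large constant $c$, the capture $\rho^{-1}\mathbb E[f\chi_S\mid\text{context},S]$ tends to $0$ in probability.*

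In PERM, column covariances still identify $S$ from $O(\log p)$ rows.

## 6 Discussion

Some crowding can be removed by training and some cannot. The visible set separates the two cases in wide tables. This suggests a harder benchmark arm, in which the support columns match their competitors in both label association and factor loading. It also gives a reason to search outside the forward pass, as the residual search of Anonymous (2027) does.

**Limitations.** The results are asymptotic in table width. The constant in Theorem 3 is enormous for released checkpoints, so we do not claim to explain losses measured with a handful of competitors. The exact risk formula concerns discrete tasks with conditionally independent, identically distributed competitors. Corollary 5 requires a weak interaction, whereas Theorems 1 and 3 allow any amplitude. Preprocessing that mixes or selects columns is outside the model, as are states of dimension comparable to $\log p$.

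**Appendix outline.** Appendix A proves the hiding theorem. Appendix B derives the limiting risk and the crowding example. Appendix C treats pooling learners.

## A Hiding in a crowd

Norms in this appendix are maximum norms, and $C$ denotes constants depending only on $k$ and $\gamma$. Put $\lambda=3G^2$ and $M=(3G)^{6dL^2}$.

### A.1 Stability of one layer

**Lemma 1** (Stability)**.** *If a cell and each of its sources move by at most $\delta$, its updated state moves by at most $\lambda\delta$. Deleting sources of total weight $\beta<1$ moves the updated state by at most $2G\beta$.*

*Proof.* Each logit moves by at most $G\delta$. The softmax differential is $d\omega_l=\omega_l(da_l-\sum_{l'}\omega_{l'}da_{l'})$, so the weights move by at most $2G\delta$ in $\ell_1$. The weighted average moves by at most $\delta+2G\delta\le3G\delta$. Deletion moves the average by at most $2\beta$. Apply the Lipschitz bound for $F$. □

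### A.2 Almost every token has many near copies

Call a table *null* if, given the positions, factors, labels and visible columns, its other entries are independent, each with the law $\theta$ of its row. A token is *ordinary* if it reads $\gamma$ columns, none of them visible. An ordinary token $j$ is *covered* if in every row $t$, including the query, at least $K$ ordinary tokens $l$ satisfy

$$\|h^\ell_{tl}-h^\ell_{tj}\|\le1/G\qquad\text{for all }0\le\ell\le L .\tag{2}$$

**Lemma 2** (Covering)**.** *Let $K\ge8\log((n+1)/q)$ be an integer. In a null table, with probability at least $1-1/p$, at most $Cq^{-2}MK\log p$ ordinary tokens are uncovered.*

*Proof.* **Thin rows.** Put $m=\lceil2K/q\rceil$. Let $D$ be a set of $m$ ordinary tokens reading disjoint columns. Call a row *thin for $D$* if some symbol of $\mathcal X^\gamma$ occurs fewer than $K$ times among these tokens in that row.

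There are at most $1/q$ symbols. Each count is conditionally binomial with mean at least $2K$, so it is below $K$ with probability at most $e^{-K/4}$ by Chernoff's bound. Rows are independent. The probability that some $D$ has $r$ thin rows is therefore at most

$$(\gamma p)^m\big((n+1)e^{-K/4}/q\big)^r\le(\gamma p)^me^{-rK/8}.$$

This is at most $1/p$ for $r=\lceil8(m+1)\log(\gamma p)/K\rceil\le Cq^{-1}\log p$. Assume from now on that every $D$ has fewer than $r$ thin rows.

**Paths transfer between rows.** Partition $[-1,1]^d$ into $\lceil2/\varepsilon\rceil^d$ boxes of side at most $\varepsilon=(3\lambda)^{-L}/G$. The *path* of a cell is the sequence of $L+1$ boxes containing its states. Since $\lceil2/\varepsilon\rceil\le(3G)^{2L+1}$, there are at most $M$ paths. Let $J_\sigma$ be the set of ordinary tokens that have path $\sigma$ in at least one row.

Suppose that cell $(t,j)$ has path $\sigma$, that $l\in J_\sigma$, and that $l$ and $j$ read the same symbol in row $t$. We claim that (2) holds. This is an approximate form of the rectangle property of communication protocols.

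Let $(t',l)$ have path $\sigma$, and put $e_\ell=\|h^\ell_{tl}-h^\ell_{tj}\|$. The two tags differ by at most $\varepsilon$ and the other initial coordinates agree, so $e_0\le\varepsilon$. In a row layer, cells $(t,l)$ and $(t,j)$ have the same sources, so $e_\ell\le\lambda e_{\ell-1}$. In a column layer, cells $(t,l)$ and $(t',l)$ have the same sources. The latter cell is always within $\varepsilon$ of $(t,j)$, so

$$e_\ell\le\lambda(e_{\ell-1}+\varepsilon)+\varepsilon .$$

Induction gives $e_\ell\le(3\lambda)^\ell\varepsilon\le1/G$, proving the claim.

**Counting.** Let $j$ be uncovered in row $t$, and let $\sigma$ be the path of $(t,j)$. By the claim, fewer than $K$ tokens of $J_\sigma$ share the symbol of $j$ in row $t$. Charge $j$ to $\sigma$.

If $|J_\sigma|<\gamma^2m$, fewer than $\gamma^2m$ tokens are charged to $\sigma$. Otherwise $J_\sigma$ contains a set $D$ of $m$ disjoint tokens, because each token overlaps at most $\gamma^2$ tokens, itself included. Every row responsible for a charge is thin for $D$. There are fewer than $r$ such rows, and each produces at most $K/q$ charges. Summing over paths gives at most $M(\gamma^2m+rK/q)$ uncovered tokens. □

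### A.3 Proof of Theorem 3

Fix the tags and grouping, and take $K=\lceil\sqrt p\rceil$. We may assume that the claimed bound is below 2. For a large enough constant in the theorem, $K/M$ then exceeds any required constant depending on $k,\gamma$.

**Null comparisons.** For each hidden $i$, form $X^i$ from $X^0$ by restoring column $S_i$. Since $\mathrm{Law}(u_i\mid\theta,y,u_V)=\theta$, each of $X^0$ and the $X^i$ is null. Given the visible positions, each of these labeled tables, taken separately, is independent of the hidden positions. Every hidden position is thus uniform over at least $p-k$ columns, independently of that table's uncovered tokens.

Let $T_i$ be the tokens reading $S_i$, and let $T$ be their union over hidden $i$, so $|T|\le k\gamma$. Lemma 2 and a union bound show that, outside an event of probability $Cq^{-2}MK\log p/p$:

- no token reads two support columns;
- the prediction token is outside $T$;
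- every token of $T$ is covered in $X^0$ and in every $X^i$.

Assume these three properties.

**Restoring all hidden columns.** Consider the following comparisons of a cell with the same cell in another table. For a token outside $T$, compare any two of $X$, $X^0$ and the $X^i$. For a token in $T_i$, compare $X$ with $X^i$. Let $\delta_\ell$ be the largest state difference after layer $\ell$ over all these comparisons and all rows. Compared cells have identical inputs, so $\delta_0=0$.

A column layer gives $\delta_\ell\le\lambda\delta_{\ell-1}$ by Lemma 1.

Consider a row layer, and suppose $\delta_{\ell-1}\le1/G$. In every table and row, each $j\in T$ is within $3/G$ of at least $K-k\gamma\ge K/2$ tokens outside $T$. For $X^0$ and the $X^i$, this follows from covering. For $X$ and $j\in T_i$, take the near copies of $j$ in $X^i$. Both $j$ and these copies move by at most $\delta_{\ell-1}$ on passing to $X$.

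For any attending cell, the logits of these copies are within 3 of the logit of $j$. Hence $j$ has weight at most $2e^3/K$, and $T$ has total weight at most $\beta=2e^3k\gamma/K$. Delete $T$ from the sources in both compared tables. The remaining sources differ by at most $\delta_{\ell-1}$, so Lemma 1 gives

$$\delta_\ell\le\lambda\delta_{\ell-1}+4G\beta .$$

Induction yields $\delta_\ell\le4G\beta\lambda^\ell$. Since $G^2\lambda^L\le M$ and $K/M$ is large, this never exceeds $1/G$, which justifies the supposition. Thus $|f(X)-f(X^0)|\le CM/K$ on the good event, and the difference is at most 2 elsewhere. This proves the bound. The claim for averages follows from the triangle inequality. □

## B Limiting risk and crowding

### B.1 Proof of Theorem 1

**Lower bound.** Under (1), Theorem 3 gives $\mathbb E|f(X)-f(X^0)|\to0$. Given the query's $(\theta,u_V)$, its label is independent of $f(X^0)$. Hence $f(X^0)$ has risk at least $\mathcal R_V$. The two risks differ by at most $4\,\mathbb E|f(X)-f(X^0)|$.

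**Construction.** Use one token per column, one-hot $e$, $e'(y)=y$, and independent tags uniform on $[0,1]$. Put $\Lambda=\log^3p$ and $\eta=\max\{(\log p/n)^{1/4},1/\log p\}$. For a row $t$, define the register

$$b_t(A)=\frac1{|A|}\sum_{i\in A}\tau_{S_i}e(u_{ti}),\qquad b_t(\emptyset)=\theta_t/2 .$$

The following events hold together with probability $1-o(1)$.

(a) For every nonempty $A$, distinct values of $u_A$ give registers at least $1/\log p$ apart. Some coordinate of their difference is $1/|A|$ times a nontrivial signed sum of tags, and such a sum has density at most 1.

(b) In every row, the averages of $e(x_{tj})$ and $\tau_je(x_{tj})$ over columns are within $O(p^{-1/4})$ of $\theta_t$ and $\theta_t/2$. This follows from Hoeffding's inequality and $\log n=o(\sqrt p)$.

(c) Every possible value of $(\theta,u,y)$ occurs in $\Omega(n)$ context rows. Within each class of equal $(\theta,y,u_A)$, every column's empirical law is within $O(\sqrt{\log p/n})$ of its conditional law. This also follows from Hoeffding's inequality and a union bound.

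By Lemma 1, errors $O(p^{-1/4})$ remain $p^{-1/4+o(1)}$ through a fixed number of layers of polylogarithmic gain. It suffices to check each layer on exact inputs, up to such errors.

A first, uniform row layer stores $\theta_t$, $b_t(\emptyset)$ and $\tau_je(x_{tj})$ in each cell. Given $b_t=b_t(A_r)$, apply three layers.

1. A column layer uses the logit $-\Lambda\|(\theta_t,y_t,b_t)-(\theta_{t'},y_{t'},b_{t'})\|_2^2$. For a context row $t$, rows with the same $(\theta,y,u_{A_r})$ have unnormalized weight 1. By (a), all others have weight at most $1/p$ for large $p$. By (c), the layer returns the column's empirical law in that class, up to $O(1/p)$. The cell stores its maximum-norm distance from $\theta_t$. The query's value is never used.

2. A uniform column layer averages these distances to obtain $D_j$, and stores $D_j/\eta-1$ clipped to $[0,1]$. By (c), $D_j$ is bounded below by a positive constant for the columns of $A_{r+1}$. For all other columns it is $O(\eta^2)$. The stored flag is therefore the indicator of $A_{r+1}$.

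3. A row layer uses $\Lambda$ times the source's flag as its logit and averages $\tau_je(x_{tj})$. It returns $b_t(A_{r+1})$. If no column is flagged, this follows from (b).

After $k$ repetitions, the register is $b_t(V)$. A final column layer uses the logit of step 1 without the labels, and averages the context labels. At the query it returns the mean label among rows with the same $(\theta,u_V)$. This converges in probability to $\mathbb E[y\mid\theta,u_V]$. All quantities are bounded, so the risk tends to $\mathcal R_V$. The depth, dimension and gain are as stated.

**Bayes risk.** Even knowledge of $S$ and the query's $\theta$ leaves risk $\mathcal R_{[k]}$. Conversely, round each row's frequency vector to the nearest possible $\theta$, which is correct with probability $1-o(1)$. Each of the at most $p^k$ placements then defines a predictor through $\mathbb E[y\mid\theta,u]$. By Hoeffding's inequality, the one with least context error has risk at most $\mathcal R_{[k]}+o(1)+O(\sqrt{\log p/n})$. The Bayes predictor does at least as well. □

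### B.2 Proof of Corollary 2

In ALIGNED, $\theta$ is the law of a sign with mean $\mu w$, and $(\theta,y)$ is equivalent to $(w,z)$. Since $k\ge2$, each $\xi_{S_i}$ is independent of $(w,z)$. Thus $V=\emptyset$ and $\mathcal R_V=\mathrm{Var}(z)=1$. The query's $z$ is independent of $f(X^0)$, so Theorem 3 gives $\mathbb E[f(X)z]\to0$.

Put $\chi=\prod_iu_i$. Then $\mathbb E[z\chi]=(1-\mu)^k$ and $\mathbb E[w\chi]=\mu^k\mathbb E[w^{k+1}]\ge0$. The predictor $\chi+\alpha w$ shows that $\mathcal R_{[k]}\le2-2(1-\mu)^k\le2k\mu$.

In PERM, $\theta$ is uniform and $\mathbb E[u_iy]=\alpha\mu\ne0$, so $V=[k]$. The limiting predictor is $\mathbb E[y\mid u]$. Its risk is at most $\mathbb E(y-\chi)^2\le\alpha^2+2k\mu$. Its capture is

$$\mathbb E\big[\mathbb E[z\mid u]^2\big]+\alpha\,\mathbb E\big[z\,\mathbb E[w\mid u]\big]\ge(1-\mu)^{2k}-\alpha k\mu\ge1-(2+\alpha)k\mu .$$

We used Cauchy–Schwarz with $\chi$, and $|\mathbb E[w\mid u]|\le\tanh(k\operatorname{artanh}\mu)\le k\mu$. □

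The other rows of Table 1 follow directly. In the first, each $u_i$ is uniform given $y$. In the second, $|y|=2^k$ forces $|u_i|=2$. In the last, $u_i$ is uniform given $(\theta,y)$, while $\theta$ is not uniform.

## C Pooling learners

### C.1 Proof of the lower bound in Theorem 4

By convexity we may fix the learner's seed. Let $\nu$ be the law of a row and its seed when $\rho=0$, and put $g=z\chi_S(\xi)$. The context is a Poisson process with intensity $n(1+\rho g)\nu$. Write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, so that $\mathrm{TV}\le H$.

**Opposite interactions.** Run the learner on the union of two independent halves with intensities $\frac n2(1+\beta g)\nu$ and $\frac n2(1+\beta'g)\nu$. Let $W$ record each half's sum in every round, and let $P_{\beta,\beta'}$ be its law.

A value $v$ of $W$ determines every map $\phi$ used. The event $W=v$ is then the intersection of one event for each half. Thus $P_{\beta,\beta'}(v)=a_\beta(v)b_{\beta'}(v)$. Using $\sqrt{b_{\beta'}b_0}\le(b_{\beta'}+b_0)/2$ gives

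$$\sum_v\sqrt{P_{\beta,\beta'}P_{0,0}}\le\tfrac12\sum_v\sqrt{P_{\beta,\beta'}P_{0,\beta'}}+\tfrac12\sum_v\sqrt{P_{\beta,0}P_{0,0}}\le\tfrac12+\tfrac12\sum_v\sqrt{P_{\beta,0}P_{0,0}} .$$

This is the argument of Bar-Yossef et al. (2004). The union under $(2\rho,0)$ has the planted law, so

$$\mathrm{TV}(\Pi_S,\Pi_0)^2\le H(P_{2\rho,0},P_{0,0})^2\le2H(P_{2\rho,-2\rho},P_{0,0})^2.\tag{3}$$

Along the path $(\beta,-\beta)$, the union carries no interaction. The learner therefore cannot adapt its maps to $S$.

**A null reserve.** Fix $0\le\beta\le2\rho\le1/2$. Split the first half into a *reserve* with intensity $\frac n4\nu$ and a remainder with intensity $\frac n4(1+2\beta g)\nu$. As in the convolution inequality of Stam (1959), we differentiate only one summand.

Increasing $\beta$ by $\epsilon$ is equivalent to multiplying the reserve's intensity by $1+2\epsilon g$. The likelihood ratio is $\prod_{\text{reserve}}(1+2\epsilon g)$. With $Z_S=\sum_{\text{reserve}}g$, this gives

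$$(\partial_\beta a_\beta(v))\,b_{-\beta}(v)=2\,\mathbb E[Z_S\mathbf 1\{W=v\}].\tag{4}$$

Let $W^*$ record the total sums and the reserve's sums. Then $W$ is determined by $W^*$ and the other rows, marked by their halves. Given all of these, the reserve is conditioned only on having the sums listed in $W^*$, under the maps determined by $W^*$. The conditional mean of $Z_S$ thus depends only on $W^*$. Jensen's inequality gives

$$\mathbb E\big[\mathbb E[Z_S\mid W]^2\big]\le I_S:=\mathbb E\big[\mathbb E[Z_S\mid W^*]^2\big].\tag{5}$$

The rows outside the reserve have total intensity $\frac n4(1+2\beta g)\nu+\frac n2(1-\beta g)\nu=\frac{3n}4\nu$. Hence the joint law of the reserve and $W^*$ depends on neither $\beta$ nor $S$.

Taking the reserve from the second half gives the same bound for the derivative of $b$. By (4) and (5),

$$\Big\|\frac d{d\beta}\sqrt{P_{\beta,-\beta}}\Big\|_2\le2\sqrt{I_S}.$$

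Integrating over $[0,2\rho]$ and using (3), we obtain

$$\mathrm{TV}(\Pi_S,\Pi_0)^2\le32\rho^2I_S.\tag{6}$$

**Total information.** Regard $S$ as a set. Fix $J\subseteq[p]$ and consider the supports with $|S\cap J|=1$. Their values $Z_S$ are the entries of $Z=\Xi^\top\Psi$. Here $\Xi$ holds the reserve's entries in the columns $J$. The matrix $\Psi$ has entries $z_t\chi_U(\xi_t)$, where $U$ ranges over the $(k-1)$-subsets of $[p]\setminus J$.

Given $\Psi$, the entries of $\Xi$ are independent fair signs. For any matrix $Y$ of unit Frobenius norm, $\langle Y,Z\rangle$ is therefore sub-Gaussian with variance proxy $\|\Psi\|_{\rm op}^2$. Applying Jensen's inequality to its moment generating function gives, for any event $E$,

$$\|\mathbb E[Z\mid E,\Psi]\|_F^2\le2\|\Psi\|_{\rm op}^2\log\frac1{\mathbb P(E\mid\Psi)} .$$

Since $W^*$ takes at most $4^B$ values, its conditional entropy is at most $B\log4$. Averaging and applying Jensen's inequality again yields

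$$\sum_{S:\,|S\cap J|=1}I_S\le2B\log4\cdot\mathbb E\|\Psi\|_{\rm op}^2 .$$

For independent positive semidefinite $N\times N$ matrices $Y_t$ of norm at most $b$, the matrix Chernoff inequality states that $\mathbb E\|\sum Y_t\|_{\rm op}\le(e-1)\|\sum\mathbb EY_t\|_{\rm op}+b\log N$ (Tropp, 2015, Theorem 5.1.1). Given their number, the rows of $\Psi$ are independent, with identity second moment and squared length $N\le p^{k-1}$. Hence $\mathbb E\|\Psi\|_{\rm op}^2\le n+kp^{k-1}\log p$.

Finally, average over a uniformly random $J$. Each $S$ satisfies $|S\cap J|=1$ with probability $k2^{-k}$, so $\sum_SI_S\le C_kB(n+p^{k-1}\log p)$. Divide by $\binom pk$ and use (6). □

### C.2 Matching learners

**Storing rows.** Create $m=\Theta(\rho^{-2}\log p)$ slots, with $m\le n$. With probability $m/n$, a row uses its seed to choose a uniform slot. It adds 1 to the slot's counter and adds its own bits modulo 2. With high probability, $\Omega(m)$ slots contain exactly one row and reveal it. By Hoeffding's inequality, the largest empirical moment of order $k$ on these rows identifies $S$. The cost is $O(m(p+\log n))$ bits.

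**Sketching moments.** With $b$ buckets, $b$ at least a constant, and $O(\log N)$ repetitions, CountSketch is a random integer linear map. With probability $0.99$ it estimates all entries of a vector in $\mathbb R^N$ within $O(R/\sqrt b)$, where $R$ is the Euclidean norm after removing the largest entry (Charikar et al., 2002).

Apply it to $(\sum_tz_t\chi_U(\xi_t))_{|U|=k}$. With probability at least $0.9$, entry $S$ exceeds $3n\rho/4$, all others have magnitude below $n\rho/4$, and $R^2=O(np^k)$. These bounds follow from Bernstein's and Markov's inequalities. Taking $b=O(1+p^k/(n\rho^2))$ makes the error smaller than $n\rho/4$ and identifies $S$. Each counter needs $O(\log np)$ bits. □

### C.3 Proof of Corollary 5

A row $(\xi,z)$ can generate its ALIGNED entries and label from its seed. We simulate the network with a pooling learner. Each row holds its own states and computes row layers locally.

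For a column layer, replace the exponential by its Taylor polynomial, as in the polynomial method of Alman & Song (2023). Logits are polylogarithmic, so polylogarithmic degree achieves any prescribed relative error $\exp(-\mathrm{polylog}\,p)$. Keys have fixed dimension, so the expansion has polylogarithmically many monomials. For each token, pool every key monomial and its product with each state coordinate. These sums determine the attention numerator and denominator for every query.

The context has at most $p^k$ rows with probability $1-o(1)$. All coefficients and reciprocal denominators are at most $\exp(\mathrm{polylog}\,p)$. By Lemma 1, polylogarithmic degree and precision then keep the final error below $1/p$ for every query row. The simulation uses $B=p\cdot\mathrm{polylog}\,p$ bits, with an exponent independent of $\rho$.

For large $c$, Theorem 4 gives $\mathbb E_S\mathrm{TV}(\Pi_S,\Pi_0)\to0$. Under $\Pi_0$, the simulated predictor is bounded and independent of $S$. Bessel's inequality bounds its mean squared correlation with $\chi_S$ by $O(p^{-k})$, so its capture tends to 0 in probability. The same then holds under $\Pi_S$. The simulation changes capture by $O(1/(p\rho))=o(1)$. □
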